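# Dimension-Free Bounds for Adversarial Linear Contextual Bandits with Log-Concave Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed adversarial linear contextual bandits with bounded losses, when the $d$-dimensional contexts come from a known log-concave distribution. Log-concavity has so far served as a technical device in this problem, and the known regret bounds are vacuous once $d$ exceeds the horizon $T$. We show that it removes the polynomial dependence on the dimension. Up to polylogarithmic factors, the minimax regret is
$$K+\min\Big\{\sqrt{dKL_T^*},\ K^{1/4}(L_T^*)^{3/4}\Big\},$$
where $L_T^*\le T$ is the cumulative loss of the best policy. Learning therefore starts after $K\,\mathrm{polylog}(dK)$ rounds, without any assumption of sparsity, small norm or eigenvalue decay. A simulator cannot replace knowledge of the distribution: with $n$ free contexts, the regret can be of order $T/\sqrt{\log(n+T)}$. Our algorithm, which is not computationally efficient, runs follow-the-regularized-leader over a cover of conditional context means in the Hilbert metric.

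## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ arms, and observes the loss of that arm only. We work in the model of Neu and Olkhovskaya (2020). The contexts are i.i.d. vectors in $\mathbb R^d$ with a known distribution, and an adversary chooses bounded linear loss functions in every round. The worst-case regret is $\tilde O(\sqrt{dKT})$.

Olkhovskaya, Mayo, van Erven, Neu and Wei (2023) added the assumption that the context distribution is log-concave. They used it to control the variance of a continuous exponential weights method, aiming at a first-order bound $\tilde O(K\sqrt{dL_T^*})$. They also obtained this rate for arbitrary distributions from the inefficient algorithm of Allen-Zhu et al. (2018). Kuroki et al. (2024) adopted the assumption for data-dependent best-of-both-worlds guarantees. Other work has dispensed with it. Van Erven et al. (2025) efficiently obtain $\tilde O(dK\sqrt{L_T^*})$ from a simulator of any distribution, and Liu et al. (2023) obtain $\mathrm{poly}(d,K)\sqrt T$ with no simulator. All these bounds are vacuous for $d\ge T$.

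We ask the opposite question: *how much easier does log-concavity make the problem?* The answer is that it makes learning possible even when $d$ is far larger than $T$.

Bounds with little or no dependence on $d$ are known under explicit structural assumptions. These include sparsity (Hao et al., 2020), eigenvalue decay (Neu et al., 2024), and small norms of contexts and parameters (Abe and Long, 1999; Foster and Rakhlin, 2020). The expression $K^{1/4}T^{3/4}$ already appears as a lower bound in the Euclidean model of Abe and Long. We impose no such structure, and our assumptions are invariant under affine changes of coordinates.

**Main Contributions.** For every known log-concave context distribution, we obtain
$$R_T=\tilde O\Big(K+\min\Big\{\sqrt{dKL_T^*},\ K^{1/4}(L_T^*)^{3/4}\Big\}\Big) \tag{1}$$
without prior knowledge of $L_T^*$. In effect, the dimension is capped at $\sqrt{L_T^*/K}$. The second term of the minimum is our main result. The first improves on $K\sqrt{dL_T^*}$ by a factor $\sqrt K$ for this class of distributions.

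We prove that (1) is optimal up to logarithmic factors in all parameters, already for the uniform distribution on a box. We also prove that a learner which can only sample from the distribution needs $\exp(\tilde\Omega(\sqrt T))$ samples to match (1), even for $K=2$.

**Techniques.** The loss of a policy depends only on how often it plays each arm and on the mean context at which it does so. We show that these conditional means have a cover of size $\exp(\tilde O(\epsilon^{-2}))$ that preserves every nonnegative affine function up to a factor $e^{\epsilon}$. The proof builds on the Gaussian comparison theorem of Bizeul and Klartag (2025) and the slicing theorem of Klartag and Lehec (2024).

The learner labels its decisions with points of this cover, subject to a constraint resembling calibration (Foster and Vohra, 1998). Its regularizer is a maximal log-volume of only $O(\log(KT))$ affine functions. The regularizer and its analysis draw on barycentric spanners (Awerbuch and Kleinberg, 2004), sensitivities (Langberg and Schulman, 2010), and log-barrier and log-determinant regularization (Wei and Luo, 2018; Zimmert and Lattimore, 2022).

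**Outline.** Section 2 gives the setting, the geometric tools and a simple suboptimal bound. Section 3 presents the algorithm and the theorems. Section 4 derives (1) from four lemmas, and Section 5 discusses the assumptions. The appendices prove the lemmas and the lower bounds.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, and $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The notation $\tilde O$ hides powers of $\log(dKT)$. Throughout, $d\ge2$, $T\ge K\ge2$, and
$$\Lambda=\log(8KT)>3.$$

### 2.1 Setting

In each round $t\in[T]$:

1. The environment chooses affine functions $\ell_t(\cdot,a)$ for $a\in[K]$, possibly at random and depending on the past.
2. A fresh context $X_t\sim\mathcal D$ is revealed.
3. The learner picks $A_t\in[K]$ and observes $Y_t=\ell_t(X_t,A_t)$.

Let $L_T=\mathbb E\sum_tY_t$. Let $\pi^*$ minimize $\mathbb E\sum_t\ell_t(X_t,\pi(X_t))$ over fixed policies $\pi:\mathbb R^d\to[K]$, and call the minimum $L_T^*$. The regret is $R_T=L_T-L_T^*$. We write $\mathbb E_t$ for the expectation given the past and $\ell_t$, and $X$ for an independent draw from $\mathcal D$.

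**Assumptions.** The distribution $\mathcal D$ is known and has a log-concave density with compact support $\mathcal X$. The losses take values in $[0,1]$ on $\mathcal X$. Linear losses in $[-1,1]$ are covered by passing to $(1+\ell_t)/2$.

After an affine change of coordinates, we may take $\mathcal D$ to be isotropic, meaning $\mathbb EX=0$ and $\mathbb EXX^\top=I$. Let $\mathcal A$ be the $(d+1)$-dimensional Euclidean space of affine functions, with norm $\|f\|=(\mathbb Ef(X)^2)^{1/2}$. Let $\mathcal A_+$ be the set of nonzero $f\in\mathcal A$ that are nonnegative on $\mathcal X$.

### 2.2 Geometric Tools and a Simple Bound

Let $U$ be an isotropic log-concave vector in $\mathbb R^j$, and let $G$ be a standard Gaussian vector in $\mathbb R^j$. We use four known results.

- **(F1)** For affine $f$ with $\mathbb Ef(U)^2\le1$ and $s\ge0$, we have $\mathbb P(|f(U)|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Lemma 5.7).
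- **(F2)** The density of $U$ is at most $C^j$ (Klartag and Lehec, 2024, together with Fradelizi, 1997). Hence there is an absolute constant $\alpha>0$ such that $\mathbb P(|U-y|\le4\alpha\sqrt j)\le e^{-j}$ for all $y$.
- **(F3)** If $j\ge2$ and $g:\mathbb R^j\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb Eg(G)\lesssim\log j\cdot\mathbb Eg(U)$ (Bizeul and Klartag, 2025, Corollary 1.6).
- **(F4)** For any norm $\|\cdot\|_\circ$ on $\mathbb R^j$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|G\|_\circ/r)^2)$ balls of $\|\cdot\|_\circ$-radius $r$. This is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986).

These facts already show why the dimension can disappear. The slopes of the losses lie in $\Theta=\{\theta:|\langle x,\theta\rangle|\le1\text{ on }\mathcal X\}$. Applying (F3) to $g(x)=\sup_{\theta\in\Theta}\langle x,\theta\rangle$ shows that $\Theta$ has Gaussian width $O(\log d)$. By Sudakov's inequality, the admissible loss functions have an $\epsilon$-net in $\mathcal A$ of size $\exp(O(\epsilon^{-2}\log^2d))$.

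By (F1), rounding the $K$ average loss functions to this net and playing the smallest costs $O(\epsilon\log K)$ per round. Exp4 (Auer et al., 2002) over all such policies therefore has regret $\tilde O(K\sqrt T/\epsilon+\epsilon T)$. For the best $\epsilon$ this is $\tilde O(\sqrt K\,T^{3/4})$.

This bound is vacuous for $T\le K^2$ and does not adapt to $L_T^*$. Removing both defects requires a different cover and a different algorithm.

## 3 Dimension-Free Bounds

### 3.1 Algorithm Description

**Barycenters.** Define a class of reweightings of $\mathcal D$ and the set of their barycenters:
$$\mathcal R=\{\rho:\mathcal X\to[e^{-\Lambda},e^{\Lambda}]\ :\ \mathbb E\rho(X)=1\},\qquad Z=\{\mathbb E[\rho(X)X]:\rho\in\mathcal R\}.$$
The set $Z$ is convex, contains $0$, and lies in the interior of $\mathcal X$. On this interior we use the Hilbert metric
$$\delta(z,z')=\sup_{f,g\in\mathcal A_+}\log\frac{f(z)g(z')}{f(z')g(z)}.$$
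It is classical that $\delta$ is a metric and is additive along line segments. Taking $g=1$ gives
$$f(z)\le e^{\delta(z,z')}f(z')\qquad(f\in\mathcal A_+). \tag{2}$$
Given $\epsilon\in(0,1/4]$, let $\mathcal C\subset Z$ be a smallest $\epsilon$-net of $(Z,\delta)$. Set
$$H=\log|\mathcal C|+3\Lambda,\qquad \beta=1/H,\qquad k=\min\{d+1,\lceil4\Lambda\rceil\},\qquad \kappa=e^3(1+2\Lambda/\alpha).$$

**Labelled policies.** A labelled policy $q$ is a family of functions $q_{a,c}:\mathcal X\to[e^{-H},1]$, indexed by $(a,c)\in[K]\times\mathcal C$, with $\sum_{a,c}q_{a,c}\equiv1$. It plays arm $a$ with probability $\pi_q(a|x)=\sum_cq_{a,c}(x)$. Its masses, conditional densities and barycenters are
$$p_{a,c}=\mathbb Eq_{a,c}(X),\qquad \rho_{a,c}=q_{a,c}/p_{a,c},\qquad z_{a,c}=\mathbb E[\rho_{a,c}(X)X].$$
Let $\mathcal Q$ be the set of labelled policies such that
$$\rho_{a,c}\in\mathcal R\quad\text{and}\quad\delta(z_{a,c},c)\le\epsilon\qquad\text{for all }a,c. \tag{3}$$
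These are homogeneous linear constraints on $q_{a,c}$. The first says $e^{-\Lambda}p_{a,c}\le q_{a,c}\le e^\Lambda p_{a,c}$. The second says $g(c)\,\mathbb E[q_{a,c}f]\le e^\epsilon f(c)\,\mathbb E[q_{a,c}g]$ for all $f,g\in\mathcal A_+$. Hence $\mathcal Q$ is convex and weakly compact in $L^2(\mathcal D)^{K|\mathcal C|}$. Lemma 4.2 shows that it is nonempty.

**Regularizer.** For nonzero $f\in\mathcal A$, let
$$N_{a,c}(q,f)=p_{a,c}^{\beta}\,\big(\mathbb E[q_{a,c}|f|]\big)^{1-2\beta}\big(\mathbb E|f|\big)^{2\beta},\qquad N_a(q,f)=\sum_cN_{a,c}(q,f).$$
Since $e^{-H}\le q_{a,c}\le1$ and $\beta=1/H$,
$$e^{-1}\,\mathbb E[q_{a,c}|f|]\le N_{a,c}(q,f)\le e^2\,\mathbb E[q_{a,c}|f|]. \tag{4}$$
Thus $N_a(q,f)$ is within a constant factor of $\mathbb E[\pi_q(a|X)|f(X)|]$. The exponents serve to create curvature in $p$. Writing $\mathrm{vol}$ for the $k$-dimensional volume of a parallelepiped in $\mathcal A$, define
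$$\Psi(q)=\sum_{a=1}^K\ \max_{f_1,\dots,f_k\in\mathcal A\setminus\{0\}}\ \log\frac{\mathrm{vol}(f_1,\dots,f_k)}{\prod_{i=1}^kN_a(q,f_i)}. \tag{5}$$
This is a supremum of weakly continuous functions of $q$, so it is weakly lower semicontinuous.

**Estimators.** The sensitivity of the pair $(a,c)$ under $q$ is
$$s_{a,c}=\sup_{f\in\mathcal A\setminus\{0\}}\frac{|f(z_{a,c})|}{\mathbb E[\pi_q(a|X)|f(X)|]}\in(0,\infty).$$
It is the norm of the functional $f\mapsto f(z_{a,c})$ on a subspace of a weighted $L^1$ space. By the Hahn–Banach theorem, there is a function $\xi_{a,c}$ on $\mathcal X$ with
$$|\xi_{a,c}|\le s_{a,c},\qquad \mathbb E[\pi_q(a|X)\,\xi_{a,c}(X)f(X)]=f(z_{a,c})\quad\text{for all }f\in\mathcal A. \tag{6}$$
Quantities derived from $q_t$ carry an additional index $t$. All selections are taken to be measurable.

> **Algorithm 1 (BaryFTRL).**
> **Parameters:** $\epsilon\in(0,1/4]$ and $\eta=\epsilon/(2\kappa^2kH)$.
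> **For** $t=1,2,\dots$:
> 1. Choose $q_t\in\arg\min_{q\in\mathcal Q}\ \eta\sum_{r<t}\langle p(q),\hat\ell_r\rangle+\Psi(q)$.
> 2. Observe $X_t$, draw $A_t\sim\pi_{q_t}(\cdot|X_t)$, and observe $Y_t$.
> 3. Set $\hat\ell_{t,a,c}=\xi_{t,a,c}(X_t)\,Y_t\,\mathbf 1\{A_t=a\}$ for all $a,c$.

### 3.2 Results

Define
$$\bar K=K\Lambda^8\log^2d,\qquad \varphi(L)=\min\Big\{\sqrt{d\bar KL},\ \bar K^{1/4}L^{3/4}\Big\}.$$
We tune $\epsilon$ by restarting. Epoch $j=0,1,\dots$ has budget $M_j=2^j\bar K$ and runs a fresh copy of BaryFTRL with $\epsilon_j=\varphi(M_j)/(4M_j)$. It ends as soon as the loss observed within it reaches $M_j$.

**Theorem 3.1 (Upper bound).** *Under the assumptions of Section 2.1, BaryFTRL with restarts satisfies $R_T\lesssim\bar K+\varphi(L_T^*)$. In particular, $R_T=\tilde O(K^{1/4}T^{3/4})$.*

The matching lower bound uses linear losses without intercepts.

**Theorem 3.2 (Lower bound).** *Let $\mathcal D$ be uniform on $[1,2]\times[-1,1]^{d-1}$, and let $0\le L\le T$. For every algorithm there is an oblivious environment with linear losses in $[0,1]$ such that $L_T^*\le L$ and*
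$$R_T\gtrsim K+\Lambda^{-2}\min\big\{\sqrt{dKL},\ K^{1/4}L^{3/4}\big\}.$$

Finally, sampling from $\mathcal D$ is much weaker than knowing it.

**Theorem 3.3 (Simulators).** *Let $K=2$ and $d\ge4T$. Suppose an algorithm accesses $\mathcal D$ only through $X_1,\dots,X_T$ and at most $n$ further independent samples. Then there are a compactly supported log-concave $\mathcal D$ and time-invariant affine losses in $[0,1]$ for which $R_T\gtrsim T/\sqrt{\log(n+T)}$.*

### 3.3 Computational Efficiency

BaryFTRL is not efficient. Its net can have $\exp(\tilde O(\min\{d,\sqrt{T/K}\}))$ points, and it uses exact integrals under $\mathcal D$.

An exponential cost is unavoidable for methods that access $\mathcal D$ only by sampling. For $K=2$ and $d=4T$, Theorem 3.3 shows that regret $\tilde O(T^{3/4})$ requires $\exp(\tilde\Omega(\sqrt T))$ samples. This does not rule out efficient methods that can evaluate the density or test membership in $\mathcal X$.

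## 4 Analysis

The first lemma bounds the size of the net. It is proved in Appendix A.

**Lemma 4.1 (Entropy of barycenters).** *For $0<\epsilon\le1/2$, the space $(Z,\delta)$ has an $\epsilon$-net $\mathcal C\subset Z$ with*
$$\log|\mathcal C|\lesssim\Lambda\min\big\{d\log(2/\epsilon),\ \epsilon^{-2}\Lambda^2\log^2d\big\}.$$

The next three lemmas are proved in Appendix B. They show that $\Psi$ has a small range at the comparator, that the sensitivities are small on average, and that the curvature of $\Psi$ dominates the sensitivities.

**Lemma 4.2 (Comparator).** *There is $q^*\in\mathcal Q$ such that*
$$\pi_{q^*}(a|x)=\Big(1-\frac1T\Big)\mathbf 1\{\pi^*(x)=a\}+\frac1{KT}\qquad\text{and}\qquad\Psi(q^*)-\min_{\mathcal Q}\Psi\le2Kk\Lambda.$$

**Lemma 4.3 (Sensitivity).** *Let $q\in\mathcal Q$, and let $f_1,\dots,f_k$ be any maximizer in (5) for arm $a$. Then for every $c$,*
$$p_{a,c}\,s_{a,c}\le\kappa\sum_{i=1}^k\frac{N_{a,c}(q,f_i)}{N_a(q,f_i)}.$$
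*In particular, $\sum_cp_{a,c}s_{a,c}\le\kappa k$.*

**Lemma 4.4 (Curvature).** *Let $v$ be any vector, and let $q$ minimize $\Phi(\cdot)=\langle p(\cdot),v\rangle+\Psi(\cdot)$ over $\mathcal Q$. Let $p$ and $s$ be the masses and sensitivities of $q$. Then every $q'\in\mathcal Q$, with masses $p'$, satisfies*
$$\Phi(q')-\Phi(q)\ge\frac\beta\kappa\sum_{a,c}s_{a,c}\Big(\sqrt{p'_{a,c}}-\sqrt{p_{a,c}}\Big)^2.$$

**Proof of Theorem 3.1.**

*Regret on the estimated losses.* Consider one run of BaryFTRL, and let $\Phi_t$ be the objective in step 1. Fix $t$ and a pair $(a,c)$, and omit these indices. Put $b=\beta s/\kappa$. Since $\eta\le\beta/(2\kappa)$ and $|\hat\ell|\le s$, we have $\eta|\hat\ell|\le b/2$. For any $p'\ge0$, writing $r=\sqrt{p'}-\sqrt p$,
$$\eta\hat\ell\,(p'-p)+br^2=2\eta\hat\ell\sqrt p\,r+(b+\eta\hat\ell)r^2\ge-\frac{2\eta^2p\hat\ell^2}{b}.$$
Sum over $(a,c)$, and apply Lemma 4.4, then (6), then Lemma 4.3:
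$$\min\Phi_{t+1}-\min\Phi_t-\eta\langle p_t,\hat\ell_t\rangle\ \ge\ -\frac{2\eta^2\kappa}{\beta}Y_t^2\sum_cp_{t,A_t,c}\,s_{t,A_t,c}\ \ge\ -2\eta^2\kappa^2kH\,Y_t^2.$$
The right-hand side equals $-\eta\epsilon Y_t^2$, which is at least $-\eta\epsilon Y_t$. Let $p^*$ and $z^*$ be the masses and barycenters of $q^*$. Telescoping and using Lemma 4.2 gives, for every $n$ and every realization,
$$\sum_{t\le n}\langle p_t-p^*,\hat\ell_t\rangle\le B+\epsilon\sum_{t\le n}Y_t,\qquad B:=\frac{2Kk\Lambda}{\eta}\lesssim\frac{K\Lambda^5H}{\epsilon}. \tag{7}$$

*Passing to the true losses.* By (6), $\mathbb E_t\hat\ell_{t,a,c}=\ell_t(z_{t,a,c},a)$. Since the losses are affine,
$$\mathbb E_t\langle p_t,\hat\ell_t\rangle=\sum_{a,c}p_{t,a,c}\,\ell_t(z_{t,a,c},a)=\mathbb E_tY_t. \tag{8}$$
For the comparator, the estimates refer to the learner's barycenters rather than its own. But (3) gives $\delta(z_{t,a,c},z^*_{a,c})\le2\epsilon$, so (2) and Lemma 4.2 yield
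$$\mathbb E_t\langle p^*,\hat\ell_t\rangle\le e^{2\epsilon}\sum_{a,c}p^*_{a,c}\,\ell_t(z^*_{a,c},a)\le e^{2\epsilon}\Big(\mathbb E_t\ell_t(X_t,\pi^*(X_t))+\frac1T\Big). \tag{9}$$

*Summing over epochs.* Let $I_j$ be the set of rounds in epoch $j$, and let $P_j=\mathbb P(I_j\neq\emptyset)$. Define
$$S_j=\mathbb E\sum_{t\in I_j}Y_t,\qquad S_j^*=\mathbb E\sum_{t\in I_j}\Big(\ell_t(X_t,\pi^*(X_t))+\frac1T\Big).$$
Whether $t\in I_j$ is known before round $t$. So (7)–(9) give $(1-\epsilon_j)S_j\le e^{2\epsilon_j}S_j^*+B_jP_j$, where $B_j$ is the value of $B$ in epoch $j$. Multiplying by $e^{-2\epsilon_j}$ and using $S_j\le2M_jP_j$, we obtain
$$S_j-S_j^*\le3\epsilon_jS_j+B_jP_j\le(6\epsilon_jM_j+B_j)P_j.$$

Let $\hat L_T=\sum_tY_t$. If epoch $j$ is reached, then $M_j\le\max\{\bar K,2\hat L_T\}$. Hence $1/(4\sqrt{2T})\le\epsilon_j\le1/4$ and $\log(2/\epsilon_j)\lesssim\Lambda$. By Lemma 4.1 and the choice of $\epsilon_j$,
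$$B_j\lesssim\frac{\bar K\min\{d,\epsilon_j^{-2}\}}{\epsilon_j}\lesssim\varphi(M_j).$$
Thus $S_j-S_j^*\lesssim\varphi(M_j)P_j$. The function $\varphi$ is increasing and concave, and $\varphi(2M)\ge\sqrt2\,\varphi(M)$. Summing the geometric series and applying Jensen's inequality gives
$$R_T\lesssim1+\mathbb E\varphi(\bar K+2\hat L_T)\le1+\varphi(\bar K+2L_T^*+2R_T).$$
We may assume $R_T\ge0$. By subadditivity of $\varphi$,
$$R_T\lesssim\bar K+\varphi(L_T^*)+\bar K^{1/4}R_T^{3/4}.$$
Young's inequality absorbs the last term at the cost of another $O(\bar K)$. ∎

## 5 Discussion

Theorem 3.1 rests on three assumptions of Olkhovskaya et al. (2023), and none can be dropped.

- *Log-concavity.* Let $\mathcal D$ be uniform on $d\ge2T$ basis vectors. At each of them, let a random one of two arms have loss $0$ and the other loss $1$. Each context is new with probability at least $1/2$, so the regret is at least $T/4$.
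- *Almost sure boundedness.* Gaussian contexts and linear losses of unit variance force linear regret when $d\ge4T$, by (12) below.
- *Knowledge of $\mathcal D$.* This is Theorem 3.3. Those authors conjectured that this knowledge is dispensable, and Liu et al. (2023) confirmed it for worst-case bounds polynomial in $d$. For dimension-free bounds it is necessary.

Our use of log-concavity is independent of theirs. Lemma 4.2 of their arXiv version asserts that $(Q_1X,\dots,Q_KX)$ is log-concave when $Q$ is drawn from continuous exponential weights on the simplex. This cannot hold for $d,K\ge2$. The vector is a rank-one matrix, so its support contains $e_1x^\top$ and $e_2y^\top$ for linearly independent $x,y\in\mathcal X$, but not their midpoint. We rely on a weaker property, Lemma A.1: a bounded reweighting of $\mathcal D$ can collapse only $O(\Lambda)$ directions.

The main question left open is whether (1) can be attained in polynomial time given an oracle for the density. We have not optimized the logarithmic factors, nor determined the optimal second-order bound in high dimension.

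## A Geometry of Barycenters

Part (b) of the next lemma uses the slicing theorem to bound the number of degenerate directions. A related argument appears in Brazitikos and Pandis (2026).

**Lemma A.1.**

*(a) Every $z\in Z$ and $f\in\mathcal A$ satisfy $|f(z)|\le2\Lambda\|f\|$. In particular, $|z|\le2\Lambda$.*

*(b) Let $\nu$ be a distribution with $\mathrm{KL}(\nu\|\mathcal D)\le\Lambda$, and let $y\in\mathbb R^d$. Every subspace $E\subseteq\mathbb R^d$ of dimension $j\ge3\Lambda$ contains a unit vector $u$ with $\mathbb E_\nu|\langle u,X-y\rangle|\ge\alpha$.*

*Proof.* (a) For a unit vector $u$ and $\rho\in\mathcal R$, (F1) gives
$$\mathbb E[\rho(X)|\langle u,X\rangle|]\le\Lambda+1+e^\Lambda\int_{\Lambda+1}^\infty e^{1-s}\,ds=\Lambda+2.$$
Thus $|z|\le\Lambda+2$. By isotropy, $|f(z)|\le\sqrt{1+|z|^2}\,\|f\|\le2\Lambda\|f\|$.

(b) The projection $P_EX$ is isotropic and log-concave in $E$. By (F2), the set $S=\{x:|P_E(x-y)|\le4\alpha\sqrt j\}$ has $\mathcal D(S)\le e^{-j}$. The data processing inequality gives $\nu(S)\le(\Lambda+\log2)/j\le1/2$. Hence $\mathbb E_\nu|P_E(X-y)|\ge2\alpha\sqrt j$.

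A uniformly random unit vector $u\in E$ satisfies $\mathbb E_u|\langle u,w\rangle|\ge\sqrt{2/(\pi j)}\,|w|$ for every $w\in E$. Averaging over $u$ proves the claim. ∎

**Proof of Lemma 4.1.** For $c\in Z$, let $Z_c=\{z\in Z:\delta(z,c)\le1\}$. We first show that every $Z_c$ has an $\epsilon$-net, contained in $Z_c$, of size at most $e^{h(\epsilon)}$, where
$$h(\epsilon)=C\min\{d\log(2/\epsilon),\ \epsilon^{-2}\Lambda^2\log^2d\}. \tag{10}$$

*Step 1: a local norm.* Define
$$\|w\|_c=\sup_{f\in\mathcal A_+}\frac{|\langle\nabla f,w\rangle|}{f(c)}.$$
By (2), $f(z)/f(c)\in[1/e,e]$ for $z\in Z_c$. Hence all $z,z'\in Z_c$ satisfy
$$\|z-c\|_c\le2,\qquad \delta(z,z')\le2\sup_{f\in\mathcal A_+}\Big|\log\frac{f(z)}{f(z')}\Big|\le6\|z-z'\|_c.$$
Put $r=\epsilon/24$. It suffices to split $Z_c$ into pieces of $\|\cdot\|_c$-diameter at most $4r$. The volumetric bound does so with $(1+4/r)^d$ pieces, which gives the first term of (10).

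*Step 2: tilting.* Since $c$ is interior to $\mathcal X$, some exponential tilt $\nu(dx)\propto e^{\langle\lambda,x\rangle}\mathcal D(dx)$ has mean $c$. It is log-concave with support $\mathcal X$. If $\rho\in\mathcal R$ has barycenter $c$, then
$$\Lambda\ge\mathrm{KL}(\rho\mathcal D\|\mathcal D)=\mathrm{KL}(\rho\mathcal D\|\nu)+\mathrm{KL}(\nu\|\mathcal D),$$
so $\mathrm{KL}(\nu\|\mathcal D)\le\Lambda$. Let $\Gamma$ be the covariance of $\nu$. Let $E$ be spanned by its eigenvectors with eigenvalue below $\alpha^2$. Lemma A.1(b) with $y=c$ gives $\dim E<3\Lambda$.

Let $g$ be the Minkowski functional of $\mathcal X-c$. Nonnegativity of $f$ on $\mathcal X$ implies $-\langle\nabla f,w\rangle\le g(w)f(c)$. Therefore $\|w\|_c\le g(w)+g(-w)$. Under $\nu$, the vector $\Gamma^{-1/2}(X-c)$ is isotropic and log-concave, and $g(X-c)\le1$. By (F3) and the symmetry of $G$,
$$\mathbb E\|\Gamma^{1/2}G\|_c\lesssim\log d.$$

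*Step 3: the local cover.* For $z\in Z_c$, write $z-c=w+w'$ with $w\in E^\perp$ and $w'\in E$. Lemma A.1(a) gives $|w|\le4\Lambda$, so $|\Gamma^{-1/2}w|\le4\Lambda/\alpha$. By (F4), these vectors $w$ are covered by $\exp(Cr^{-2}\Lambda^2\log^2d)$ balls of $\|\cdot\|_c$-radius $r$.

Consider the points $z$ whose $w$ lies in one such ball. Their components $w'$ form a subset of $E$ of diameter at most $4+2r\le5$. This subset is covered by $(1+10/r)^{3\Lambda}$ balls of radius $r$. Together the two covers split $Z_c$ into pieces of diameter at most $4r$, which proves (10).

*Step 4: the global cover.* For $z\in Z$ and $f\in\mathcal A_+$, we have $f(z)/f(0)\in[e^{-\Lambda},e^\Lambda]$. Thus $\delta(0,z)\le2\Lambda$. Let $Z^{(j)}=\{z\in Z:\delta(0,z)\le j/2\}$. Since $Z$ is convex and $\delta$ is additive along segments, each point of $Z^{(j+1)}$ is within $1/2$ of $Z^{(j)}$.

Consequently, as $c$ ranges over a $1/2$-net of $Z^{(j)}$ with points in $Z$, the sets $Z_c$ cover $Z^{(j+1)}$. By induction from $Z^{(0)}=\{0\}$, the set $Z$ has a $1/2$-net of size at most $\exp(\lceil4\Lambda\rceil h(1/2))$. One more application of (10) gives
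$$\log|\mathcal C|\le\lceil4\Lambda\rceil h(1/2)+h(\epsilon)\lesssim\Lambda h(\epsilon).\qquad∎$$

## B Properties of the Regularizer

**Proof of Lemma 4.2.** For each $c\in\mathcal C$, choose $\rho_c\in\mathcal R$ with barycenter $c$. Put $\mu=e^{-\Lambda}/(2KT|\mathcal C|)$ and
$$r_a(x)=\Big(1-\frac1T\Big)\mathbf 1\{\pi^*(x)=a\}+\frac1{KT}-\mu\sum_c\rho_c(x).$$
Then $1/(2KT)\le r_a\le1$, so $r_a/\mathbb Er_a\in\mathcal R$. Let $c(a)\in\mathcal C$ be within $\epsilon$ of its barycenter, and set
$$q^*_{a,c}=\mu\rho_c+r_a\mathbf 1\{c=c(a)\}.$$
These functions sum to one, induce the stated policy, and are at least $\mu e^{-\Lambda}\ge e^{-H}$. Each summand satisfies the homogeneous linear form of (3), so their sum does too. Thus $q^*\in\mathcal Q$.

By (4), every $q\in\mathcal Q$ and nonzero $f$ satisfy
$$N_a(q,f)\le e^2\,\mathbb E|f|\le e^3KT\,N_a(q^*,f).$$
Hence $\Psi(q^*)-\Psi(q)\le Kk\log(e^3KT)\le2Kk\Lambda$. ∎

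**Proof of Lemma 4.3.** The function $N_a(q,\cdot)$ is homogeneous of degree one, so we may rescale to get $N_a(q,f_i)=1$. Let $h_i>0$ be the distance in $\mathcal A$ from $f_i$ to the span of the other $f_j$.

Take any $f$ with $N_a(q,f)=1$. Write $f=\sum_i\lambda_if_i+f^\perp$, with $f^\perp$ orthogonal to all $f_i$. Replacing $f_i$ by $f$ multiplies the volume by $(\lambda_i^2+\|f^\perp\|^2/h_i^2)^{1/2}$. By maximality this factor is at most one, so
$$|\lambda_i|\le1\quad\text{for all }i,\qquad \|f^\perp\|\le\min_ih_i.$$

Let $\phi=\sum_i\mathbb E[\rho_{a,c}|f_i|]$. We claim that $\|f^\perp\|\le\phi/\alpha$. If $k=d+1$, then $f^\perp=0$. Otherwise, the span of the $f_i$ contains a space of linear functions of dimension at least $k-1\ge3\Lambda$. Apply Lemma A.1(b) with $\nu=\rho_{a,c}\mathcal D$ and $y=0$. It gives $u=\sum_i\mu_if_i$ with $\|u\|=1$ and $\mathbb E[\rho_{a,c}|u|]\ge\alpha$. Since $|\mu_i|h_i\le\|u\|=1$, we get $\alpha\le\phi/\min_ih_i$, which proves the claim.

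By Jensen's inequality and Lemma A.1(a),
$$|f(z_{a,c})|\le\sum_i|f_i(z_{a,c})|+2\Lambda\|f^\perp\|\le(1+2\Lambda/\alpha)\,\phi.$$
Finally, (4) gives $p_{a,c}\phi\le e\sum_iN_{a,c}(q,f_i)$ and $\mathbb E[\pi_q(a|X)|f(X)|]\ge e^{-2}$. Combining these three bounds and taking the supremum over $f$ proves the first statement. Summing over $c$ proves the second. ∎

**Proof of Lemma 4.4.** Write $\Phi=\max_V\Phi_V$, where $V=(f_{a,i})$ specifies a $k$-tuple for every arm. By homogeneity we may take $\|f_{a,i}\|=1$. On unit vectors, $N_a$ is bounded above and away from zero, uniformly over $\mathcal Q$. So $V$ may be restricted to a fixed compact set on which all volumes are positive.

On this set, $\Phi_V(q+\lambda(q'-q))$ and its derivative in $\lambda\in[0,1]$ are jointly continuous in $(\lambda,V)$. Since $q$ minimizes $\Phi$, Danskin's theorem gives a maximizer $V$ at $q$ for which the derivative at $\lambda=0$ is nonnegative. For this $V$, put
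$$u_{a,c}=\frac{p'_{a,c}}{p_{a,c}},\qquad y_{a,c,i}=\frac{\mathbb E[q'_{a,c}|f_{a,i}|]}{\mathbb E[q_{a,c}|f_{a,i}|]},\qquad w_{a,c,i}=\frac{N_{a,c}(q,f_{a,i})}{N_a(q,f_{a,i})}.$$
Omitting indices, nonnegativity of the derivative reads
$$\langle p'-p,v\rangle\ge\sum_{a,c,i}w\big[\beta(u-1)+(1-2\beta)(y-1)\big].$$
Using $\sum_cw_{a,c,i}=1$ and $-\log x\ge1-x$, we obtain
$$\begin{aligned}
\Phi(q')-\Phi(q)&\ge\Phi_V(q')-\Phi_V(q)\\
&=\langle p'-p,v\rangle-\sum_{a,i}\log\sum_cw\,u^\beta y^{1-2\beta}\\
&\ge\sum_{a,c,i}w\big[\beta+\beta u+(1-2\beta)y-u^\beta y^{1-2\beta}\big].
\end{aligned}$$
The weighted AM–GM inequality gives $u^\beta y^{1-2\beta}\le2\beta\sqrt u+(1-2\beta)y$. So the bracket is at least $\beta(\sqrt u-1)^2$. By Lemma 4.3, $\sum_iw_{a,c,i}\ge p_{a,c}s_{a,c}/\kappa$, and the result follows. ∎

## C Lower Bounds

**Proof of Theorem 3.2.** Let $x_0\in[1,2]$ be the first coordinate of the context.

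*Two simple cases.* Give a uniformly random arm loss $0$ and all other arms loss $x_0/2$. For each choice of that arm $L_T^*=0$, and the average regret is at least $(K-1)/4$. This proves the term $K$, and the whole theorem when $L<K$.

Now let $n=\lfloor L\rfloor\ge K$. Set all losses to zero after round $n$, so that $L_T^*\le L$. Let $m=\lfloor\log_2K\rfloor\le3\Lambda/2$. If $d<2m$, multiply the Bernoulli losses in the $\Omega(\sqrt{Kn})$ lower bound of Auer et al. (2002) by $x_0/2$. The regret remains $\Omega(\sqrt{Kn})$, which suffices since $d\le3\Lambda$.

*Construction for $d\ge2m$.* Let
$$s=\min\{d-m,\lceil\sqrt{n/K}\,\rceil\},\qquad \Delta=\gamma\Lambda^{-2}\sqrt{K/n},$$
where $\gamma\le1/72$ is a small absolute constant. Then $s\Delta\le1/(16m^2)$. Write the context as $(x_0,y,u,\dots)$, with $y\in[-1,1]^{m-1}$ and $u\in[-1,1]^s$.

Index $2^m$ arms by $(j,\sigma)\in\{\pm1\}^{m-1}\times\{\pm1\}$, and let any remaining arms be copies of these. There are $J=2^{m-1}>K/4$ values of $j$. Draw $\omega_j$ independently and uniformly from $\{\pm\Delta\}^s$. Let $\zeta_t$ be independent $\mathcal N(1/4,\,1/(128\Lambda))$ variables, clipped to $[1/8,3/8]$. For $t\le n$, set
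$$\ell_t(x,(j,\sigma))=x_0\zeta_t-\frac{\langle j,y\rangle}{16m}-\sigma\langle\omega_j,u\rangle\in[0,1].$$
Given $\omega$, the best arm at $x$ does not depend on $t$. The instantaneous regret is therefore nonnegative.

*Regret in one round.* Fix $t\le n$, and let $y,u$ be the components of $X_t$. Let $\mathcal G$ be the event that $|y_i|\ge1/(2m)$ for all $i$, so that $\mathbb P(\mathcal G)\ge1/2$. Put $j^*=\mathrm{sign}(y)$ and $W=\langle\omega_{j^*},u\rangle$. Let $\hat\sigma=\sigma$ if the learner plays $(j^*,\sigma)$, and $\hat\sigma=0$ otherwise.

On $\mathcal G$, any $j\neq j^*$ increases the middle term of the loss by at least $1/(16m^2)\ge s\Delta$. So the instantaneous regret is at least $\mathbf 1_{\mathcal G}(|W|-\hat\sigma W)$. Khintchine's inequality and $\mathbb E|u|\ge\sqrt s/2$ give
$$\mathbb E[\mathbf 1_{\mathcal G}|W|]\ge\mathbb P(\mathcal G)\,\Delta\sqrt{s/8}.$$

Couple the run with one in which the $\zeta$'s are not clipped, extending the algorithm arbitrarily to such feedback. Write $\mathbb E'$ for expectations in that run. Clipping occurs before round $t$ with probability at most $2Te^{-\Lambda}\le1/8$, independently of $(\omega,X_t)$. Passing to the unclipped run thus changes $\mathbb E[\mathbf 1_{\mathcal G}\hat\sigma W]$ by at most $\frac14\mathbb E[\mathbf 1_{\mathcal G}|W|]$.

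Let $\mathcal H$ be the history before round $t$ in the unclipped run, and let $\bar\omega_j=\mathbb E'[\omega_j\mid\mathcal H]$. Conditioning on $(\mathcal H,X_t,A_t)$ gives
$$\mathbb E'[\mathbf 1_{\mathcal G}\hat\sigma W]\le\mathbb P(\mathcal G)\,\frac1J\sum_j\mathbb E'|\langle\bar\omega_j,u\rangle|.$$
By Cauchy–Schwarz, the expected regret in round $t$ is at least
$$\mathbb P(\mathcal G)\bigg[\frac34\Delta\sqrt{s/8}-\Big(\frac1J\sum_j\mathbb E'|\bar\omega_j|^2\Big)^{1/2}\bigg]. \tag{11}$$

*Information bound.* By Pinsker's inequality and independence of the coordinates of $\omega$,
$$\sum_j\mathbb E'|\bar\omega_j|^2\le2\Delta^2\sum_{j,i}I(\omega_{j,i};\mathcal H)\le2\Delta^2I(\omega;\mathcal H).$$
Apply the chain rule, comparing each observation with the Gaussian law it would have under $\omega=0$. This gives
$$I(\omega;\mathcal H)\le64\Lambda n\,\mathbb E\max_j\langle\omega_j,u\rangle^2\lesssim n\Lambda^2\Delta^2s.$$
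The last step holds because, given $u$, each $\langle\omega_j,u\rangle$ is sub-Gaussian with variance proxy $\Delta^2s$.

Therefore $\frac1J\sum_j\mathbb E'|\bar\omega_j|^2\lesssim\gamma^2\Delta^2s$, which is at most $\Delta^2s/128$ for small $\gamma$. Then (11) is at least $\Delta\sqrt s/12$. Summing over $t\le n$ and fixing a worst $\omega$ gives
$$R_T\ge\frac{n\Delta\sqrt s}{12}\gtrsim\Lambda^{-2}\sqrt{Kn\min\{d,\sqrt{n/K}\}}.$$
Since $n\ge L/2$, this proves the theorem. ∎

**Proof of Theorem 3.3.** Let $G$ be standard Gaussian in $\mathbb R^d$. Put $r=\sqrt{2\log(400(n+T))}$, and choose $r'$ with $\mathbb P(|G|>r')\le1/(200(n+T))$. For a unit vector $v$, let $\mathcal D_v$ be the law of $G$ conditioned on the convex body
$$\mathcal X_v=\{x:|\langle x,v\rangle|\le r,\ |x|\le r'\}.$$
This law is log-concave. The arms $a=\pm1$ have losses $\frac12-a\langle x,v\rangle/(2r)$, which lie in $[0,1]$ on $\mathcal X_v$. The instantaneous regret is $D_t/(2r)$, where
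$$D_t=|\langle X_t,v\rangle|-A_t\langle X_t,v\rangle\in\big[0,\,2|\langle X_t,v\rangle|\big].$$

Draw $v$ uniformly from the unit sphere. First run the algorithm with all $n+T$ samples drawn from the untruncated Gaussian, extending it arbitrarily to out-of-range feedback. Let $P$ be the orthogonal projection onto the span of $X_1,\dots,X_{t-1}$.

The learner's information in round $t$ depends on $v$ only through $Pv$. By reflection symmetry, the posterior mean of $v$ is $Pv$. Moreover, $X_t$ is independent of $Pv$, and $\mathbb E|Pv|^2\le T/d\le1/4$. Hence
$$\mathbb ED_t\ge\sqrt{2/\pi}\,\big(1-\mathbb E|Pv|\big)>0.39. \tag{12}$$

Let $\mathcal E$ be the event that all $n+T$ samples fall in $\mathcal X_v$. Its probability given $v$ is at least $0.99$ and does not depend on $v$. Conditionally on $\mathcal E$, the vector $v$ is therefore still uniform, and given $v$ the samples are i.i.d. from $\mathcal D_v$. By Cauchy–Schwarz,
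$$\mathbb E[D_t\mid\mathcal E]\ge\mathbb ED_t-\mathbb E[D_t\mathbf 1_{\mathcal E^c}]\ge0.39-2\sqrt{0.01}=0.19.$$
So some $v$ gives $R_T\ge0.19\,T/(2r)\gtrsim T/\sqrt{\log(n+T)}$. ∎
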